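# Smooth and Sharp Wakes: The Complexity of Certifying a Wind Farm Layout

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wind Farm Layout Optimization, at most $N$ turbines are placed on candidate sites, and each slows the wind for those behind it. We study the worst-case cost of certifying a layout to an additive tolerance $\varepsilon$. For the untruncated Gaussian wake with a Lipschitz power curve, we construct a linear program of size $\exp(O(b^6\sqrt N))$ that is within $\varepsilon$ of the optimum for every vector of site costs. Here $b$ is logarithmic in the dimensions of the instance and in $1/\varepsilon$. The result holds for every finite wind rose, under linear, root-sum-square or interference-matrix superposition. Similar bounds hold for the EndoWake model at any fixed positive recovery rate and, with the number of scenarios as a factor in the exponent, for a calibrated Gaussian model whose wakes scale with the local inflow. We then classify the piecewise smooth, linearly widening wakes under linear or interference-matrix superposition. Assume the Exponential Time Hypothesis, and let the data and $1/\varepsilon$ be polynomial in $N$. The infimum of the $\theta$ for which time $\exp(O(N^\theta))$ suffices is $1/2$ if the wake profile is infinitely differentiable, and $1$ if the profile or any of its derivatives jumps. Jensen's top-hat wake is of the second kind.

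**Keywords:** Discrete optimization; wind farm layout optimization; wake modeling; extended formulations; subexponential algorithms.

## 1 Introduction

In the *Wind Farm Layout Optimization* (WFLO) problem, a planner selects at most $N$ turbine positions to maximize expected production net of costs. Every turbine leaves a wake that widens downstream and never quite disappears. Over a full wind rose, therefore, every pair of turbines interacts.

Fischetti and Fischetti (2026a) proposed to replace the table of these interactions by a flow field carried inside the optimization model, which they call *EndoWake*. They found that the obstacle to solving it is the dual bound. At ordinary densities their linear relaxation is vacuous, and their exact method closes grids of up to $10\times10$ cells. A later reformulation reaches $16\times16$ cells under axial winds, but is loose under oblique ones (Fischetti and Fischetti, 2026c).

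This leaves a basic question. How large does a relaxation have to be to close the gap, and does the answer depend on the wake model? We give upper and lower bounds that meet in the exponent of $N$. Our starting point is the idea behind EndoWake, that one part of a farm acts on another only through a field. We show that, for a smooth wake, this field can be passed between suitably chosen parts in roughly $\sqrt N$ bits.

Our contributions are the following.

- *A subexponential linear program with an arbitrarily small gap.* For the Gaussian wake under the three usual free-stream superposition rules, and for EndoWake with fixed positive recovery, we build a linear program with additive gap $\varepsilon$ and find a layout that it certifies (Theorem 1). The logarithm of the running time is $\sqrt N$ times a polylogarithmic factor. The extent of the site, the grid resolution, the number of wind directions and $1/\varepsilon$ enter only that factor.

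- *Stability of inflow-dependent Gaussian wakes.* Consider the Gaussian model in which each wake scales with the speed its turbine sees, at the parameters used to judge layouts in Fischetti and Fischetti (2026a). We prove that its equations amplify errors by a factor of at most $3$ on every layout with a separation of three diameters (Proposition 1). The algorithm therefore extends to this model, with the number of scenarios as a factor in the exponent.

- *The top-hat wake is harder.* Under the Exponential Time Hypothesis (ETH), Jensen's wake admits no $2^{o(N)}$ algorithm at inverse-polynomial tolerance (Theorem 2). This holds under all four superposition rules, with one wind direction and no costs.

- *A dichotomy.* Under linear or interference-matrix superposition, a jump in a derivative of any order has the same effect, if costs and separation are part of the input (Theorem 3). For piecewise smooth, linearly widening wakes, the complexity exponent under ETH is thus $1/2$ or $1$, and smoothness alone decides which (Corollary 1).

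These are asymptotic statements about wake models. The polylogarithmic factors are large, and we report no computations. The thrust coefficient is constant throughout. The power curve is Lipschitz, so a jump at cut-in must be replaced by a ramp, whose slope enters only through its logarithm.

Section 2 discusses earlier work and Section 3 defines the models. Section 4 proves the two analytic facts we need, Section 5 gives the dynamic program, and Section 6 combines them. Section 7 contains the lower bounds, and Section 8 concludes.

## 2 Related work

Most mathematical programs for WFLO rest on pairwise coefficients computed in advance (Turner et al., 2014; Fischetti and Monaci, 2016). Exact methods include the decomposition of Zhang et al. (2014), the Steiner tree approach of Pedersen et al. (2026), and the branch-and-check and Dantzig–Wolfe schemes for EndoWake (Fischetti and Fischetti, 2026a,c). These methods are assessed by experiment. We know of no subexponential worst-case bound for any of them. Fischetti and Fischetti (2026b) point out that a fixed stencil reproduces neither the linear widening nor the polynomial decay of engineering wakes. We therefore treat those wakes directly, as well as EndoWake.

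Running times with a square root in the exponent go back to Lipton and Tarjan (1980), and are well understood for geometric packing (Marx and Sidiropoulos, 2014; de Berg et al., 2020). They rely on separators, which the complete interaction graph of a wind farm lacks. The closest work on long-range interactions concerns subset selection under a Riesz energy. Emmerich (2026) proves it NP-hard in the plane, and Emmerich and Atta (2026) study its parameterized complexity and approximation. Emmerich's reduction encodes a bit by the two diagonals of a small square, which is the case $m=2$ of our polygon in Section 7.2. The chains of inequalities in Section 7.1 follow the grid-tiling idea of Marx and Sidiropoulos (2014).

Several tools in our algorithm are classical. Summarizing distant sources by moments on a quadtree comes from tree codes and the fast multipole method (Barnes and Hut, 1986; Greengard and Rokhlin, 1987). There it serves to evaluate one configuration, whereas we use it to optimize over all of them. Dynamic programs over rectangles, with cuts chosen by averaging, are in the tradition of Arora (1998). States that guess the effect of the outside appear in Bui-Xuan et al. (2011). The passage from a dynamic program to a linear program is due to Martin et al. (1990), and Bienstock and Muñoz (2018) obtain approximate linear programs by discretizing variables in problems of small treewidth. Our stability proof uses the criterion of Pólya (1949).

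## 3 The problem, and the wake models

**The problem.** Lengths are in rotor diameters. The site is $[0,n)^2$, with $n=2^h\ge2$, and is divided into unit *cells*. The candidate set $\mathcal A$ is any set of points of $\Delta\mathbb Z^2$ in the site, where $1/\Delta$ is a positive integer. A layout $X\subseteq\mathcal A$ is *feasible* if $N_{\min}\le|X|\le N$ and its points are at least $\sigma$ apart, where $2\le\sigma\le2n$.

A scenario $s\in\mathcal S$ has a rational direction vector, a probability $p_s$ and a power curve $P_s$. The argument of $P_s$ is the wind speed as a fraction of the free stream. Each $P_s$ is bounded by $L\ge1$ and is $L$-Lipschitz on $\mathbb R$. Let $E(X)$ be the expected total power. The objective is $E(X)-\sum_{c\in X}C_c$, with given costs $C_c$.

To *solve* an instance to tolerance $\varepsilon\in(0,1]$ is to return a feasible layout within $\varepsilon$ of the optimum, or to report that none is feasible. We put
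$$b=\Bigl\lceil\log_2\frac{nN|\mathcal S|L}{\Delta\,\varepsilon}\Bigr\rceil .$$
Running times omit a factor polynomial in the input length. The wake model is fixed, and implied constants may depend on it. We assume that its constants and functions, and the power curves, can be evaluated to any precision in polynomial time.

**Wakes.** Let $t$ and $y$ be the coordinates along and across the wind. A turbine at the origin causes the relative deficit
$$g(t,y)=a(r)\,\varphi(y/r),\qquad r=r_0+kt,\tag{1}$$
for $t>0$, and no deficit for $t\le0$. Here $r_0,k>0$. We write $g_s$ for this function in the direction of scenario $s$.

The *amplitude* $a$ takes values in $[0,1]$. For large $r$ it equals $r^{-2}A(1/r)$, with $A$ analytic at $0$ and $A(0)>0$. The *profile* $\varphi$ is even and takes values in $[0,1]$. It is $C^\infty$ except at finitely many breakpoints. At a breakpoint, all its derivatives have one-sided limits, and its value is one of its own two limits. The profile and all its derivatives decay faster than any power.

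The wake is *smooth* if $\varphi$ is $C^\infty$, and *sharp* otherwise. Three examples follow.

- The Gaussian wake of Bastankhah and Porté-Agel (2014) is smooth. It has $\varphi(\xi)=e^{-\xi^2/2}$ and $a(r)=1-\sqrt{\max\{0,1-C_T/(8r^2)\}}$. We call it *calibrated* when $C_T=8/9$ and $k=0.04$, as in Fischetti and Fischetti (2026a), with the corresponding standard width $r_0=0.2\sqrt2$.
- The wake of Jensen (1983) is sharp. Its profile is the indicator of $[-1,1]$.
- The cosine profile used by Tian et al. (2015), equal to $(1+\cos\pi\xi)/2$ on $[-1,1]$ and zero outside, is sharp. Its second derivative jumps.

**Superposition rules.** Fix a scenario and let $G=(g_s(c-u))_{c,u\in X}$. This matrix is strictly triangular in the order of the wind. The power of turbine $c$ is given by one of four rules.

| rule | power of $c$ |
|---|---|
| (L) linear (Lissaman, 1979) | $P_s\bigl(1-\sum_uG_{cu}\bigr)$ |
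| (R) root-sum-square (Katic et al., 1986) | $P_s\bigl(1-(\sum_uG_{cu}^2)^{1/2}\bigr)$ |
| (M) interference matrix, cubic losses | $P_s(1)\bigl(1-\sum_u[1-(1-G_{cu})^3]\bigr)$ |
| (I) local inflow (Niayifar and Porté-Agel, 2016) | $P_s(w_c)$, where $w=\mathbf 1-Gw$ |

**EndoWake.** This model has $\Delta=1$ and does not use (1). Turbine $c$ produces $P_s(w_c)$, where the speeds are computed plane by plane along the wind:
$$w_c=\min\Bigl\{\gamma+(1-\gamma)\sum_mK_m\,w_{\mathrm{up}_s(c,m)},\ \ \min_{u\in X:\ c\in\mathcal F_s(u)}\rho\,w_u\Bigr\}.\tag{2}$$
Here $K$ is a probability vector and $\mathcal F_s(u)$ is the footprint of $u$. The constants $\gamma\in(0,1]$ and $\rho\in[0,1)$ are fixed. All cells read by (2) lie on the preceding plane, within a bounded distance of $c$. Cells outside the flow domain have speed $1$.

## 4 Moments and stability

### 4.1 The far field is polynomial

If a wake is close to a polynomial over a distant square, the turbines in that square act only through their moments. Call a function on $\mathbb R^2$ *$(\eta,q,\delta)$-regular* if it has the following property. On every square of side $\ell\ge1$ at distance at least $\eta\ell$ from the origin, it is within $\delta$ of some polynomial of degree at most $q$.

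**Lemma 1 (Regularity).** *Let $0<\delta\le1/2$. Uniformly in the wind direction:*

*(a) the Gaussian wake is $(\eta,q,\delta)$-regular with $\eta,q=O(\log(1/\delta))$;*

*(b) for every smooth wake and every $\theta>0$, there is a constant $q$ such that the wake is $(\eta,q,\delta)$-regular with $\eta=O(\delta^{-\theta})$.*

*Proof.* Choose $\xi_*\ge1$ such that $\varphi(\xi)\le\delta$ for $|\xi|\ge\xi_*$. Put $\eta=\lceil H\xi_*^2\rceil$, where $H$ is at least a large constant. Let $Z$ be a square as in the definition. If $g\le\delta$ on $Z$, take the zero polynomial.

Otherwise some $z_0=(t_0,y_0)\in Z$ has $t_0>0$ and $|\xi_0|<\xi_*$, where $\xi_0=y_0/r$ and $r=r_0+kt_0$. Then $\eta\ell\le|z_0|\le(1+1/k)\xi_*r$. Hence $\ell/r=O(1/(H\xi_*))$, and $r=\Omega(H)$ because $\ell\ge1$.

Fix $z\in Z$. At the point $z_0+\lambda(z-z_0)$, the width and the argument of the profile are
$$r(\lambda)=r(1+\lambda e_1),\qquad \xi(\lambda)=\xi_0+\frac{\lambda(e_2-\xi_0e_1)}{1+\lambda e_1},$$
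with $e_1,e_2=O(1/(H\xi_*))$. For $0\le\lambda\le1$ the width remains large. So $t>0$ on this segment, and $g$ equals $f(\lambda)=a(r(\lambda))\varphi(\xi(\lambda))$, with $a$ in its analytic range. The Taylor polynomial of $g$ at $z_0$, evaluated at $z$, equals that of $f$ at $0$, evaluated at $1$.

(a) Take $H$ constant and $\xi_*=O(\sqrt{\log(1/\delta)})$. On the complex disk $|\lambda|\le2$ we have $|\operatorname{Im}\xi(\lambda)|\le1$, so $f$ is holomorphic and bounded by a constant. By Cauchy's estimate, the remainder of degree $q$ is $O(2^{-q})$.

(b) On $[0,1]$, the derivatives of order $j\ge1$ of $\xi(\lambda)$ and of $a(r(\lambda))$ are $O(H^{-j})$. The derivatives of $\varphi$ are bounded, so $f^{(q+1)}=O(H^{-q-1})$. Take $q=\lceil2/\theta\rceil$, and let $H$ be a large multiple of $\delta^{-\theta/2}$. Rapid decay allows $\xi_*=O(\delta^{-\theta/4})$. ∎

Composing with a polynomial shows that the lemma also holds for $g^2$ and for $1-(1-g)^3$.

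### 4.2 Local inflow does not amplify errors

Under rule (I), an error in one speed changes a wake, which changes further speeds, and so on. The row sums of $G$ can grow like $\log N$, so a contraction argument does not control this process. Positive definiteness does.

**Proposition 1 (Stability).** *For the calibrated Gaussian wake, every wind direction and every finite layout with separation at least $3$, we have $\|(I+G)^{-1}\|_2\le3$.*

*Proof.* Let $r_1=r_0+2k=0.3628\ldots$, which exceeds $1/3$. For $r\ge r_1$ we have $a(r)=\sum_{j\ge1}a_jr^{-2j}$ with all $a_j>0$. For $t\ge2$, the Fourier transform of $g(t,\cdot)$ at frequency $\omega$ is therefore
$$\Phi_\omega(t)=\sqrt{2\pi}\,\sum_{j\ge1}a_j\,r^{2-2j}\cdot r^{-1}e^{-r^2\omega^2/2}.$$
The last factor has derivative $-(r^{-2}+\omega^2)e^{-r^2\omega^2/2}$ in $r$, which is negative and increasing. Products and sums of positive, nonincreasing, convex functions have the same three properties. Hence $\Phi_\omega$ is convex and decreases to zero.

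Extend $\Phi_\omega$ to $[0,2]$ by its tangent at $2$. Pólya's criterion says that an even continuous function which is convex and decreases to zero on $[0,\infty)$ is positive definite. It applies to $\Phi_\omega(|t|)$. Consequently
$$\hat g(t,y)=\frac1{2\pi}\int\Phi_\omega(|t|)\,e^{i\omega y}\,d\omega$$
is positive definite on $\mathbb R^2$, being a mixture of products of positive definite functions. It equals $g(|t|,y)$ for $|t|\ge2$, and $g(2,y)+(|t|-2)\,\partial_tg(2,y)$ otherwise. Since $a(r_1)<0.61$ and $|a'(r_1)|<6$, we have $\hat g(0,0)<1.1$.

Put $\hat G=(\hat g(c-u))_{c,u\in X}\succeq0$, and write
$$G+G^{\mathsf T}=\hat G-\hat g(0,0)I+R .$$
The symmetric matrix $R$ is supported on the pairs $c\ne u$ with $|t|<2$. By separation, these pairs have $y^2\ge5$. Since $1/(2r_1^2)>3.7$ and $2k\,a(r_1)/r_1^3<1.1$,
$$|R_{cu}|\le(2.1+1.1y^2)\,e^{-3.7y^2}\le e^{-3y^2}.$$
The region $|t|<2$, $j\le|y|<j+1$ is covered by four $2\times1$ rectangles, each holding at most one turbine. Thus $\|R\|_2\le4\sum_{j\ge2}e^{-3j^2}<10^{-4}$. It follows that
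$$v^{\mathsf T}(I+G)v\ge(1-0.55-10^{-4})\|v\|_2^2\ge\tfrac13\|v\|_2^2$$
for every $v$, and the Cauchy–Schwarz inequality gives the claim. ∎

## 5 A dynamic program on rectangles

This section makes no reference to wind. From now on, a *square* is a dyadic square of the site, with side in $\{1,2,4,\dots,n\}$, and a *rectangle* is a rectangular union of cells. For a square $Q$ of side $\ell$ and an integer $\eta\ge1$, let $Q^{[\eta]}$ be the concentric square region of side $(2\eta+1)\ell$, intersected with the site.

A *local model of reach $\eta$* has a finite set of *options*. An option $o$ has a cell and a vector $v(o)\in\mathbb Z^d$, with entries at most $2^B$ in absolute value, where $B\ge1$. A *configuration* is a set $Y$ of options in distinct cells, with $N_{\min}\le|Y|\le N$. Let $M_Y(U)$ be the sum of $v(o)$ over the options of $Y$ whose cells lie in $U$.

Each option $o\in Y$ earns a *reward* in $\mathbb Q\cup\{-\infty\}$. The reward may be any function of $o$ and of the sums $M_Y(Q)$ over those squares $Q$ for which $Q^{[\eta]}$ contains the cell of $o$. Let $F(Y)$ be the total reward.

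### 5.1 Every configuration has light cuts

For a rectangle $R$, let $\partial R$ be the set of squares $Q$ such that $Q^{[\eta]}$ meets both $R$ and the rest of the site. Only these squares carry information across the border of $R$. A square is *occupied* if it contains the cell of an option of $Y$. A cut passes near few large squares, and a random cut passes near few occupied small ones. The two counts balance at $\sqrt N$.

**Lemma 2 (Light cuts).** *Let $\kappa=2\eta+1$ and $W=12\kappa(h+1)\sqrt N$. For every configuration, the site can be split recursively into cells, by straight cuts, so that $\partial R$ has at most $W$ occupied squares for every rectangle $R$ that arises.*

*Proof.* Let $R$ have sides $n_1\ge n_2$, with $n_1\ge2$. Cut it by a segment of length $n_2$, placed uniformly at one of the $n_1-1$ interior integer positions. Say that $Q$ is *crossed* if $Q^{[\eta]}$ contains two adjacent cells separated by the segment. Fix a side length $\ell$. At most $N$ squares of this side are occupied.

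If $n_1\ge\ell\sqrt N$, each of them is crossed with probability at most $\kappa\ell/(n_1-1)\le2\kappa/\sqrt N$.

If $n_1<\ell\sqrt N$, any position of the segment crosses at most $\kappa(n_2/\ell+\kappa+1)\le\kappa\sqrt N+2\kappa^2$ squares of side $\ell$. The occupied ones among them number at most $\kappa\sqrt N+\min\{N,2\kappa^2\}\le3\kappa\sqrt N$.

Summing over the $h+1$ side lengths, some position crosses at most $W/4$ occupied squares. Cut there and recurse. Each side of a resulting rectangle $R$ lies in the border of the site or in a single earlier segment. A square of $\partial R$ is crossed by one of these at most four segments. ∎

The cuts depend on the unknown configuration. This causes no difficulty, since there are at most $n^4$ rectangles and we can consider them all.

### 5.2 The recursion and its linear program

**Proposition 2 (Optimizing a local model).** *A configuration maximizing $F$ can be found in time polynomial in the number of options, in the time to evaluate a reward, and in*
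$$\exp\Bigl(O\bigl(\eta h\sqrt N\,(h+dB+d\log N)\bigr)\Bigr).\tag{3}$$
*In the same time one can write a linear system that projects onto the convex hull of the points $(\mathbf 1_Y,F(Y))$ with $F(Y)$ finite.*

*Proof.* A *state* consists of a rectangle $R$, a count $j\in\{0,\dots,N\}$, and a pair $(I_Q,T_Q)$ of vectors in $\mathbb Z^d$ for each $Q\in\partial R$. Entries are at most $N2^B$ in absolute value, and at most $W$ pairs are nonzero. The intended meanings are
$$I_Q=M_Y(Q\cap R),\qquad T_Q=M_Y(Q).\tag{4}$$
There are fewer than $2n^2$ squares, so (3) bounds the number of states. States are produced by two kinds of *transition*.

A *leaf* transition produces a state whose rectangle is one cell $c$. Note that $\partial R$ then consists of all $Q$ with $c\subseteq Q^{[\eta]}$. The transition may leave the cell empty, with $j=0$, all $I_Q=0$ and reward zero. Or it may select an option $o$ at $c$, with $j=1$, with $I_Q=v(o)$ when $c\subseteq Q$, and with $I_Q=0$ otherwise. It then earns the reward of $o$ evaluated at $(T_Q)$, which must be finite.

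A *join* produces a state on $R$ from states on two rectangles $R_1,R_2$ that partition $R$. It earns nothing, and the counts add. We have $\partial R\subseteq\partial R_1\cup\partial R_2$. For $Q$ in this union, put $I^i_Q=0$ if $Q\notin\partial R_i$; in that case $Q^{[\eta]}$ misses $R_i$. We impose two requirements on each such $Q$.

1. Those of the three states that list $Q$ agree on $T_Q$.
2. The sum $I^1_Q+I^2_Q$ equals $I_Q$ if $Q\in\partial R$, and equals $T_Q$ otherwise.

A *root* is a state on the whole site with $j\ge N_{\min}$. A *derivation* is a tree of transitions that produces a root.

The leaves of a derivation define a configuration $Y$. The first identity in (4) follows by induction from the leaves. The second follows by induction from the root, where $\partial R$ is empty. Indeed, let $Q\in\partial R_i$. If $Q\in\partial R$, the value $T_Q$ is inherited from $R$. Otherwise $Q\subseteq R$, and $T_Q=I^1_Q+I^2_Q=M_Y(Q)$. Hence the derivation earns $F(Y)$. Conversely, Lemma 2 and (4) give a derivation for every $Y$ of finite value.

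Discard the states that cannot be produced, and the joins that use them. Compute the best value $V$ of each remaining state in order of increasing area. This proves the first claim.

For the second, follow Martin et al. (1990) and give each transition a nonnegative variable. Require that roots be produced in total amount one, and that every other state be produced and used in equal amounts. Take arbitrary objective coefficients on the transitions, and recompute $V$ for them. The coefficient of a transition is at most the value of the state it produces minus the values of the states it uses. Summing these inequalities shows that no feasible point exceeds the best root value, which a derivation attains. The feasible set is thus the convex hull of the incidence vectors of derivations. Both $\mathbf 1_Y$ and $F(Y)$ are linear in these vectors. ∎

## 6 A strong relaxation

An *$\varepsilon$-formulation* is a linear system whose projection on $(x,e)\in\mathbb R^{\mathcal A}\times\mathbb R$ is the convex hull of finitely many points
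$$(\mathbf 1_X,e),\qquad X\text{ feasible},\quad E(X)\le e\le E(X)+\varepsilon,$$
with at least one point for every feasible $X$. For any costs, maximizing $e-\sum_cC_cx_c$ over the system gives a valid dual bound, and a vertex of the projection gives a layout within $\varepsilon$ of it. No branching is needed.

**Theorem 1 (Square-root law).** *An $\varepsilon$-formulation can be built, and the instance solved to tolerance $\varepsilon$, in deterministic time $\exp(O(\chi\sqrt N))$, where:*

*(a) $\chi=b^6$ for the Gaussian wake under (L), (R) or (M);*

*(b) $\chi=2^{\theta b}$, with any fixed $\theta>0$, for every smooth wake under (L), (R) or (M);*

*(c) $\chi=|\mathcal S|\,b^6$ for the calibrated Gaussian wake under (I), if $\sigma\ge3$;*

*(d) $\chi=b^3$ for EndoWake with fixed $\gamma>0$.*

*Proof.* We build a local model in which every option is attached to a candidate site. Its configurations of finite value will project onto exactly the feasible layouts, and will satisfy $|F(Y)-E(X)|\le\varepsilon/2$. Proposition 2 then gives the formulation, with $e=F+\varepsilon/2$. Subtracting the costs from the rewards gives the algorithm.

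*Separation.* For an option at $u=(u_1,u_2)$, the vector $v$ always contains $(1,u_1/\Delta,u_2/\Delta)$. The sum over a square then reveals how many turbines it holds, and the position if there is only one. Let $\ell_\sigma$ be the power of two in $(\sigma/4,\sigma/2]$.

An option at $c$ inspects the squares $Q$ of side $\ell_\sigma$ with $c\in Q^{[4]}$. Its reward is $-\infty$ if one of them holds two or more turbines, or holds another turbine closer than $\sigma$ to $c$. These squares have diameter below $\sigma$, and they cover all points of the site within $\sigma$ of $c$. So all tests pass exactly when the layout respects the separation.

*Parts (a) and (b).* Let $K_s$ be $g_s$, $g_s^2$ or $1-(1-g_s)^3$, according to the rule. Fix $\delta=2^{-O(b)}$ with $NL\sqrt{N\delta}\le\varepsilon/2$. By Lemma 1, choose integers $\eta\ge2$ and $q\ge1$ such that every $K_s$ is $(\eta,q,\delta/3)$-regular. There is one option per site $u$. Its vector lists the monomials of degree at most $q$ in the integer coordinates of $u/\Delta$. Thus $d=O(q^2)$ and $B=O(qb)$.

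For a site $c$, start from the whole site and keep subdividing every square $Q$ of side greater than one with $c\in Q^{[\eta]}$. This partitions the site into *near* cells, which have $c\in Q^{[\eta]}$, and *far* squares, which do not. The parent of a far square was subdivided, so every part has $c\in Q^{[2\eta+1]}$. We take $2\eta+1$ as the reach.

For each far square $Q$, regularity gives a polynomial within $\delta/3$ of $u\mapsto K_s(c-u)$ on $Q$. Evaluate this function on $\mathcal A\cap Q$ to precision $\delta/3$, and fit the values in the maximum norm by linear programming. The result is a rational polynomial $\pi_{c,Q,s}$ of degree at most $q$, with error at most $\delta$ on $\mathcal A\cap Q$. The sum
$$\sum_{u\in X\cap Q}\pi_{c,Q,s}(u)\tag{5}$$
is a linear function of $M_Y(Q)$. In a near cell the position of the turbine is known, and we evaluate its contribution to precision $\delta$.

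The option at $c$ can therefore compute $\sum_{u\in X}K_s(c-u)$ to within $N\delta$, for every $s$. Under (R) a negative estimate is replaced by zero. Under each rule this determines its expected power to within $L\sqrt{N\delta}$. A rational approximation of that estimate is its reward; quartering $\delta$ leaves room for this last rounding. The exponent in (3) is $O(\eta q^3b^2\sqrt N)$, and Lemma 1 gives (a) and (b).

*Part (c).* Take $\delta=2^{-O(b)}$ with $27LN^3\delta\le\varepsilon/4$, and use the same construction for $K_s=g_s$. An option now consists of a site $u$ and a guessed speed $\omega^s_u\in\delta\mathbb Z$ for each scenario, with $|\omega^s_u|\le4\sqrt N$. There are $2^{O(|\mathcal S|b)}$ options. The vector also lists the monomials multiplied by each integer $\omega^s_u/\delta$, so $d=O(|\mathcal S|q^2)$.

Fix a scenario. By the weighted form of (5), the option at $c$ can compute $(\tilde G\omega)_c$, where $\tilde G$ is entrywise within $\delta$ of $G$. Its reward is $-\infty$ unless, in every scenario,
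$$|\omega_c+(\tilde G\omega)_c-1|\le5N^{3/2}\delta.\tag{6}$$
Otherwise its reward is $\sum_sp_sP_s(\omega^s_c)$, evaluated to precision $\varepsilon/(4N)$.

Let $X$ be feasible, with true speeds $w$. Proposition 1 gives $\|w\|_2\le3\sqrt N$. Rounding $w$ to $\delta\mathbb Z$ leaves a residual of at most $N\delta+4N^{3/2}\delta$ in (6), so $X$ is represented. Conversely, any guess that passes (6) at all turbines has $\|(I+G)(\omega-w)\|_2\le9N^2\delta$. Proposition 1 then gives $\|\omega-w\|_2\le27N^2\delta$. Hence $|F-E|\le\varepsilon/2$, and (3) gives (c).

*Part (d).* Let $d_0$ bound the distance from a cell to those it reads in (2). If two layouts agree within distance $jd_0$ of $c$, their speeds at $c$ differ by at most $\max\{1-\gamma,\rho\}^j$. This follows by induction on $j$: speeds lie in $[0,1]$, and each term of the minimum contracts the maximum norm by that factor. So the turbines within distance $O(b)$ of $c$ determine its power to within $\varepsilon/(2N)$. Their positions can be read from the cells. We may thus take $\eta=O(b)$, $d=3$ and $B=b$ in (3). ∎

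The same moments serve every direction in (a) and (b), which is why the size of the rose enters only through $b$. On the instances of Fischetti and Fischetti (2026a), with $N=n+2$, there are $\exp(\Theta(n\log n))$ layouts. Part (d) certifies their interpolated objective to inverse-polynomial tolerance in time $\exp(O(\sqrt n\log^3n))$.

## 7 Wakes with an edge

Lemma 1 fails along the edge of a sharp wake. There, a tiny displacement of one turbine can be detected by one chosen turbine far away. An edge thus acts as a wire, and such wires cross without interfering. We now show that this defeats every algorithm, not only ours.

In this section $P_s(w)=w^3$ near $w=1$, as for a free stream below the rated speed. ETH asserts that 3-SAT requires time exponential in the number of variables. We use three known consequences.

- **(E1)** There is no $2^{o(m)}$ algorithm for 3-SAT with $m$ clauses, three distinct variables per clause, and a bounded number of occurrences per variable (Impagliazzo et al., 2001, with the linear reduction of Tovey, 1984).
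- **(E2)** There is no $2^{o(m)}$ algorithm for maximum independent set in graphs with $m$ edges and no isolated vertices (Impagliazzo et al., 2001).
- **(E3)** There is no $2^{o(\sqrt m)}$ algorithm for independent set in $m$-vertex induced subgraphs of the grid $\mathbb Z^2$ with the diagonals from $(i,j)$ to $(i+1,j+1)$ added, given with their coordinates (de Berg et al., 2020).

In the reductions we assume that $N$ is large, and we translate all sites into $[0,n)^2$.

### 7.1 The top-hat wake

**Theorem 2 (Jensen's wake).** *Assume ETH. For Jensen's wake and each of the four rules, no algorithm solves all instances in time $2^{o(N)}$. This holds with one scenario, no costs, $\sigma=3$, $N_{\min}=N$, $n=O(\sqrt{N\log N})$, $\Delta=N^{-7}$ and $\varepsilon=N^{-3}$.*

*Proof.* *The table.* Take a formula as in (E1). Form a table with a row for each literal, and a column for each variable and each clause. Put a *gadget* wherever the literal belongs to the variable or the clause. Let $N$ be the number of gadgets, which is linear in the size of the formula. Every row and column holds a bounded number of gadgets. Rows and columns are indexed by integers in $[1,N]$.

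Give row $i$ a number $B_i$ and column $j$ a number $A_j$, all positive integers of size $O(\sqrt N)$. We require that distinct gadgets get distinct pairs $(A_j,B_i)$, and that variable columns get smaller numbers than clause columns. A greedy choice achieves this. First number the rows so that rows sharing a column differ and no number is used more than $\lceil\sqrt N\rceil$ times. Then number the two kinds of columns from two disjoint ranges, avoiding the pairs already used. At each step only $O(\sqrt N)$ numbers are excluded.

Order the gadgets of a row by $A$, and those of a column by $B$. Each gadget selects a *label* $(\ell_1,\ell_2)$ from a list determined by its place in its column.

| column | first gadget | second gadget | third gadget |
|---|---|---|---|
| variable | $(1,0),(0,1)$ | $(0,0),(1,1)$ | |
| clause | $(0,0),(1,1)$ | $(1,0),(0,1),(2,1)$ | $(2,0),(1,1)$ |

A selection is *monotone* if $\ell_1$ is nondecreasing along every column and $\ell_2$ is nondecreasing along every row. Read $\ell_2=0$ as "true". In a monotone selection, the two gadgets of a variable are not both true, and the three gadgets of a clause are not all false. A true gadget also forces the first gadget of its row, which lies in a variable column, to be true. So the formula is satisfiable. Conversely, given a satisfying assignment, let $\ell_2$ be constant on each row according to the truth value. The lists then allow a nondecreasing $\ell_1$ in every column.

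*The sites.* Use the coordinates $\alpha=kt-y$ and $\beta=kt+y$. If $c$ and $u$ are far apart, then $c$ is in the wake of $u$ exactly when both coordinates of $c-u$ are at least $-r_0$. Put $\delta=N^{-6}$ and $\Lambda=C\sqrt{\log N}$, with $C$ a large constant. Suppose the gadget in row $i$ and column $j$ has rank $\kappa_1$ in its column and rank $\kappa_2$ in its row. Its base point is
$$\alpha=\Lambda A_j+\frac{r_0j}{2N}-\kappa_1\Bigl(r_0+\frac\delta2\Bigr),\qquad \beta=\Lambda B_i+\frac{r_0i}{2N}-\kappa_2\Bigl(r_0+\frac\delta2\Bigr).$$
For each of its labels, place a site at the base point minus $\delta(\ell_1,\ell_2)$, rounded to the lattice. Distinct gadgets are $\Omega(\Lambda)$ apart. The feasible layouts are therefore exactly the selections.

If $c$ immediately follows $u$ in a column, then $c$ is in the wake of $u$ exactly when $\ell_1(c)<\ell_1(u)$. The same holds in a row, with $\ell_2$. Call these wakes *switchable*. For every other ordered pair of gadgets, both coordinates of the difference are $\Omega(1/N)$ away from $-r_0$. For such a pair, whether one lies in the wake of the other does not depend on the labels.

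*The energy.* Let $G^0$ be the deficit matrix of the base points, with the switchable entries set to zero. The matrix of any layout arises from $G^0$ in two steps. The switchable entries that are on are raised to values $\Omega(n^{-2})$, and all entries are perturbed by $O(\delta)$.

The $j$th nearest turbine to a given one is at distance $\Omega(\Lambda\sqrt j)$. All row and column sums of these matrices are thus at most some $\mu=O(\Lambda^{-2}\log N)$, which is as small as we wish for large $C$.

Consider $E$ as a function of a nonnegative matrix with such sums. Under (L) and (M), each partial derivative is $-3+O(\mu)$. Under (I),
$$\frac{\partial E}{\partial G_{cu}}=-3w_u\sum_vw_v^2\,[(I+G)^{-1}]_{vc}=-3+O(\mu),$$
by the Neumann series. Under (R), $E$ is nonincreasing and $O(1)$-Lipschitz in each entry, and raising an entry from $0$ to $x$ raises the corresponding square root by at least $x^2/2$.

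Under every rule, a monotone selection therefore has energy at least $E(G^0)-O(N^2\delta)$. Any other selection has energy at most $E(G^0)-\Omega(n^{-4})+O(N^2\delta)$. The difference exceeds $N^{-3}$. So if the formula is satisfiable, every $\varepsilon$-optimal layout is a monotone selection, and (E1) gives the theorem. ∎

On the same class of instances, Theorem 1 solves the calibrated Gaussian model in time $\exp(O(\sqrt N\log^6N))$ under all four rules.

**Remark 1 (A continuous rose removes the edge).** Under (M), average Jensen's pairwise loss over a fixed, efficiently computable $C^\infty$ density of directions, with a common power curve. At a large distance $\varrho$, the wake covers the angles $|\vartheta|\le\vartheta_0$, where $\sin\vartheta_0-k\cos\vartheta_0=r_0/\varrho$. Both $\vartheta_0$ and the integrand are smooth in $1/\varrho$ near $0$. The averaged loss is thus a smooth function of $1/\varrho$ and of the bearing, and its derivatives of order $j$ are $O(\varrho^{-j})$. By Taylor's theorem it satisfies Lemma 1(b), so the proof of Theorem 1(b) applies. In this model, integrating over the rose is asymptotically easier than sampling it.

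### 7.2 A jump of any order

When only a high derivative jumps, the smooth part of the wake hides the edge. We cancel the smooth part by moving several turbines at once, in a way that preserves their low moments.

Fix a sharp wake. If a derivative of $\varphi$ jumps at some $\xi_0\ne0$, use one wind direction, and single out the lines $y=\pm k\xi_0t$. Otherwise the only jump is at $\xi_0=0$. In that case use two perpendicular, equally likely directions, and single out their axes. Let $\nu\ge0$ be the lowest order of a jump at $\xi_0$.

Define the limiting wake by $g^\infty(t,y)=t^{-2}\varphi(y/(kt))$ for $t>0$, and zero otherwise. The limiting loss of a pair is
$$\mathcal L(z)=\sum_sp_s\bigl(g^\infty_s(z)+g^\infty_s(-z)\bigr).$$
This function is even and homogeneous of degree $-2$. It is smooth outside finitely many lines through the origin, the *edges*, which correspond to the breakpoints. Outside the edges, its derivatives of order $j$ are $O(|z|^{-2-j})$, and so are those of each $g^\infty_s$. Near $t=0$ this follows from the rapid decay of $\varphi$ and its derivatives. Choose linear coordinates $z=(\alpha,\beta)$ whose axes are the two lines singled out.

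Let $m=\nu+1$. Take a regular $2m$-gon inscribed in the unit circle; for $m=1$ this is a pair of antipodal points. Rotate it so that no difference of two distinct vertices lies on an edge. Its alternate vertices form two *halves*. Let $\epsilon(u)$ be $+1$ on one half and $-1$ on the other. Two copies of the polygon at relative position $z$ have the *coupling*
$$J(z)=\sum_{u,v}\epsilon(u)\epsilon(v)\,\mathcal L(z+v-u).$$
Let $\bar\beta$ be the width of the polygon in the coordinate $\beta$.

**Lemma 3 (Only the edge couples).**

*(a) If $|z|$ is large and the convex hull of the points $z+v-u$ meets no edge, then $J(z)=O(|z|^{-3-\nu})$.*

*(b) There is a constant $\tau_0$ with $2|\tau_0|>\bar\beta$ such that $\alpha^{2+\nu}J(\alpha,\tau_0)$ has a nonzero limit as $\alpha\to+\infty$. There are constants $\tau_+$ and $\tau_-$ such that $\beta^{2+\nu}J(\tau_\pm,\beta)$ has a positive and a negative limit, respectively, as $\beta\to+\infty$. In all three cases the points $z+v-u$ stay at distance $\Omega(1)$ from the edges.*

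*Proof.* On the circle, a polynomial of degree below $m$ is a trigonometric polynomial of degree below $m$. It therefore has the same sum over the two halves. Expanding into monomials gives
$$\sum_{u,v}\epsilon(u)\epsilon(v)\,\pi(v-u)=0\qquad\text{whenever }\deg\pi\le2\nu+1.\tag{7}$$
Part (a) follows by subtracting the Taylor polynomial of $\mathcal L$ at $z$ of degree $\nu$.

For (b), write $x_+^\nu$ for $x^\nu$ if $x>0$, and for zero otherwise. A smooth change of variable and a nonvanishing smooth factor preserve the lowest order of a jump. Hence, for small $x\ne0$,
$$\mathcal L(1,x)=\pi(x)+c_1x_+^\nu+O(|x|^{\nu+1}),\qquad\deg\pi\le\nu,\quad c_1\ne0.$$
Fix $\tau$ outside the finite set of *knots* $\beta(u-v)$. Apply the identity $\mathcal L(\alpha,\beta)=\alpha^{-2}\mathcal L(1,\beta/\alpha)$ at the points $(\alpha,\tau)+v-u$. The contribution of $\pi$ is a polynomial of degree at most $\nu$ in $v-u$, plus $O(\alpha^{-3-\nu})$. By (7),
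$$\alpha^{2+\nu}J(\alpha,\tau)\longrightarrow f(\tau):=c_1\sum_{u,v}\epsilon(u)\epsilon(v)\bigl(\tau+\beta(v-u)\bigr)_+^\nu .$$
The vertices have distinct $\beta$-coordinates. So just to the right of $-\bar\beta$, exactly one term of $f$ is nonzero. This gives $\tau_0$.

The primitive of $f$ that vanishes for $\tau<-\bar\beta$ also vanishes for $\tau>\bar\beta$, by (7) with degree $\nu+1$. Thus $f$ has integral zero, and it takes both signs outside the knots. The same argument on the other axis gives $\tau_\pm$. Avoiding the knots keeps the points at distance $\Omega(1)$ from the axis, and their distance from the other edges grows. ∎

**Theorem 3 (Sharp wakes).** *Assume ETH. For every sharp wake and each of the rules (L), (M) and (I), no algorithm solves all instances in time $2^{o(N)}$. This holds with at most two scenarios, $\Delta=1$, $N_{\min}=N$ and $b=O(\log N)$, with $\sigma$ and nonnegative costs as part of the input.*

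*Proof.* *Placement.* Take a graph as in (E2), with its vertices and edges numbered from one. Use one polygon for each incident pair $(v,e)$, and let $N$ be $m$ times the number of polygons. The polygons of a vertex form a *row*, and the two polygons of a graph edge form a *column*. Put $\Lambda=N^{2\nu+7}$. If $e$ is the $i$th graph edge at $v$ in increasing order, center the polygon at
$$(\alpha,\beta)=\Lambda\,(C_0Ne,\ v)+(\tau,\ i\tau_0).$$
Here $\tau=0$ if $v$ is the smaller endpoint of $e$. Otherwise $\tau=\tau_e\in\{\tau_+,\tau_-\}$, to be chosen below. The constant $C_0$ is so large that no edge of $\mathcal L$ has $0<|\beta/\alpha|\le8/C_0$.

Call two polygons *linked* if they are consecutive in a row or form a column. Their distance is at least $\Omega(\Lambda)$ and at most $O(\Lambda N^2)$. By Lemma 3(b), their coupling has absolute value at least
$$\Gamma=c\,(\Lambda N^2)^{-2-\nu}$$
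for a constant $c>0$.

For any other pair of polygons, consider the convex hull of the differences of their vertices. On it, $|\beta|=\Omega(1)$ and $|\beta/\alpha|\le4/C_0$. Within a row, the first estimate uses $2|\tau_0|>\bar\beta$. Lemma 3(a) applies, and these couplings have total absolute value $O(N^2\Lambda^{-3-\nu})=o(\Gamma)$.

*The limiting objective.* Let $\zeta_i\in\{0,1\}$ select a half of polygon $i$. The sum $\mathcal T(\zeta)$ of $\mathcal L$ over all unordered pairs of selected points is a quadratic polynomial in $\zeta$. Its coefficient $J_{ij}$ on $\zeta_i\zeta_j$ is the coupling, up to a sign that changes when the halves of one polygon are renamed. Each row is a path, so we can name the halves to make $J_{ij}<0$ on all row links. Then choose each $\tau_e$ to make $J_{ij}>0$ on its column. This does not change the signs on the rows.

Suitable linear costs $C(\zeta)$ now give $-\mathcal T(\zeta)-C(\zeta)=\text{constant}+\Psi(\zeta)+o(\Gamma)$, where
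$$\Psi(\zeta)=\frac\Gamma2\sum_{i\text{ first in its row}}\zeta_i-\sum_{\text{row links}}\frac{|J_{ij}|}2(\zeta_i-\zeta_j)^2-\sum_{\text{columns}}|J_{ij}|\,\zeta_i\zeta_j .$$
Setting a nonconstant row to zero does not decrease $\Psi$. Once all rows are constant, neither does setting to zero one of the two rows of a column with $\zeta_i\zeta_j=1$. Hence every $\zeta$ yields an independent set of size at least $2\Psi(\zeta)/\Gamma$. Conversely, an independent set of size $j$ yields a $\zeta$ with $\Psi=j\Gamma/2$.

*The instance.* Multiply all positions by a large integer $\lambda$ and round them to $\mathbb Z^2$. Choose $\sigma=\Theta(\lambda)$ so that exactly the adjacent vertices of each polygon conflict. Each polygon then holds at most $m$ turbines, with equality only for its halves. Since $N_{\min}=N$, the feasible layouts are exactly the vectors $\zeta$.

The expansion of $a$ and the decay of $\varphi$ give, for large $|(t,y)|$,
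$$g(t,y)=A(0)k^{-2}g^\infty(t+r_0/k,\,y)+O(|(t,y)|^{-3}).$$
Before scaling, every difference $z$ of two distinct sites is at distance $\Omega(1)$ from the edges. By the mean value theorem,
$$g_s(\lambda z+O(1))=A(0)(k\lambda)^{-2}g^\infty_s(z)+O(\lambda^{-3}).$$
All deficits are $O(\lambda^{-2})$, and the three rules agree to first order in them. For $\lambda\ge N$ we obtain
$$E=N-3A(0)(k\lambda)^{-2}\bigl(\mathcal T(\zeta)+O(N^3/\lambda)\bigr).$$

Take $\lambda=\lceil N^4/\Gamma\rceil$. Charge the cost of $\zeta_i$, multiplied by $3A(0)(k\lambda)^{-2}$, to one site of the half selected by $\zeta_i=1$. Inverse-polynomial precision suffices for these costs. Adding a common constant to all sites makes the costs nonnegative, and changes no comparison between layouts.

Finally, take $\varepsilon$ of order $\lambda^{-2}\Gamma$ and below $3A(0)(k\lambda)^{-2}\Gamma/4$. An $\varepsilon$-optimal layout has $\Psi>\max\Psi-\Gamma/2$, so it yields a maximum independent set. All data are polynomial in $N$, and $N$ is linear in the number of graph edges. The theorem follows from (E2). ∎

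### 7.3 The dichotomy

Define the *complexity exponent* of a wake and a rule as the infimum of the $\theta$ with the following property. For every constant $C$, the instances with $b\le C\log N$ can be solved in time $\exp(O(N^\theta))$.

**Corollary 1 (Dichotomy).** *Assume ETH. Under (L) or (M), a wake of the form (1), with the assumptions of Section 3, has complexity exponent $1/2$ if it is smooth and $1$ if it is sharp.*

*Proof.* For a sharp wake, enumeration takes time $\exp(O(Nb))$, and Theorem 3 gives the lower bound. For a smooth wake, Theorem 1(b) gives the upper bound.

The remaining lower bound comes from the separation constraints alone. Take a graph as in (E3), and place a site at $(2i-j,2j)$ for each vertex $(i,j)$. Adjacent vertices are at distance $2$ or $\sqrt5$, and all other pairs are at least $\sqrt{13}$ apart. With $\sigma=3$ and $N_{\min}=N$, the instance is feasible exactly when the graph has an independent set of size $N$. The graph is 3-colorable, so we may assume that it has between $N$ and $3N$ vertices. After translating its components, $n=O(N)$. By (E3), time $2^{o(\sqrt N)}$ is impossible. ∎

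## 8 Conclusions

For Gaussian wakes and for EndoWake, under the assumptions of Theorem 1, the gap of the relaxation can be closed to any tolerance by a linear program whose logarithmic size is $\sqrt N$ times a polylogarithmic factor. For the Gaussian wake this requires neither a fitted stencil nor winds aligned with the grid. Under ETH, the long range of the wakes does not raise the complexity exponent above that of the separation constraints, while an edge in the profile doubles it. The top-hat wake is simpler to evaluate than the Gaussian one, but in the worst case it is much harder to certify.

The construction suggests a direction for computation: blocks of a decomposition can exchange low-order moments of nearby squares in addition to site variables. Whether a few moments give useful bounds at industrial size remains to be tested.

Three theoretical questions remain open. The first is whether Proposition 1 extends to thrust coefficients that depend on the local speed. The second is whether the factor $|\mathcal S|$ in Theorem 1(c) is necessary. The third is whether Theorem 3 holds under root-sum-square superposition for sharp profiles other than the top-hat.
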